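\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\hw}{\hat\theta}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\clip}{\mathrm{clip}}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\thealgorithm}{CutLoss}

\title{Learning Loss Functions with the Optimal Approximation Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to choose the weights of a linear loss function so that the trained model has low validation error. Streeter (2019) proved that finding the best weights is NP-hard. We determine exactly how well they can be approximated when each candidate loss is smooth and strongly convex, with condition number at most $\kappa$. If the validation error has condition number at most $\tau$, the threshold is
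\[
  1+\tau\,\frac{(\kappa-1)^2}{4\kappa}.
\]
An anytime algorithm comes within $\epsilon$ of this ratio after $O(k\log(1/\epsilon))$ training runs, where $k$ is the number of weights. Achieving any smaller ratio is NP-hard, even for weighting data sources in ridge regression. For convex Lipschitz validation errors, such as log loss and hinge loss, we prove matching upper and lower bounds on the additive error.
\end{abstract}

\section{Introduction}

A training loss usually contains weights that someone has to choose: the strength of each regularizer, the share of each data source, the probability of each augmentation. These weights are good if training with them produces a model with low validation error. Streeter~\cite{streeter} formulated the search for them as the problem of learning a linear loss function. He proved that the problem is NP-hard, and that it becomes easy when one of the candidate losses is proportional to the validation error.

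There is a wide gap between these two results. The hardness theorem concerns exact optimization, and its instances combine linear training losses with a validation error that is infinite outside a polytope. Later results show hardness with a single hyperparameter, for training problems that are constrained or non-smooth \cite{sugishita,sharma}. The assumption behind the easy case, meanwhile, will seldom hold exactly. If training is a well-conditioned convex problem, how close to the best loss function can an efficient algorithm come?

We answer this question with matching bounds. We strengthen the hardness theorem of \cite{streeter} to hardness of approximation, with an explicit factor that depends only on two condition numbers. We then give an algorithm that attains this factor. In contrast to gradient descent on the hyperparameters, the algorithm competes with the global optimum, and it uses no second derivatives.

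\subsection{Problem Statement}\label{sec:problem}

Models are vectors in $\Theta=\R^n$, and $\norm{\cdot}$ is the Euclidean norm. We are given a base loss $\phi_0:\Theta\to\R$, a feature vector $\phi:\Theta\to\R^k$, and a compact convex set $\F\subseteq[0,1]^k$ with non-empty interior. Each $\lambda\in\F$ defines a loss and a trained model,
\[
  \ell_\lambda(\theta)\equiv\phi_0(\theta)+\lambda\cdot\phi(\theta),
  \qquad
  \hw(\lambda)\equiv\argmin_{\theta\in\Theta}\ell_\lambda(\theta).
\]
For a convex validation error $e:\Theta\to\R_{\ge0}$, we want to approximate
\begin{equation}\label{eq:bilevel}
  \OPT\equiv\min_{\lambda\in\F}\ e(\hw(\lambda)).
\end{equation}
This is the problem of \cite{streeter}, with test error equal to validation error as in the hardness theorem there. A feasible hypercube in that paper becomes $[0,1]^k$ after an affine change of the weights, with $\phi_0$ collecting the fixed terms. We write $J(\theta)$ for the $n\times k$ matrix whose $j$th column is $\nabla\phi_j(\theta)$.

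A function has \emph{condition number at most $\kappa$} if, for some $m>0$, it is $m$-strongly convex and its gradient is $\kappa m$-Lipschitz. We assume that every $\ell_\lambda$ has condition number at most $\kappa$, where $\kappa>1$. Its strong convexity constant $\mu_\lambda$ may vary with $\lambda$, subject to $\mu_\lambda\ge\mu>0$. Then $\hw$ is continuous, and the minimum in \eqref{eq:bilevel} is attained. Our bounds are expressed in terms of
\[
  \omega\equiv\frac{\kappa-1}{2\sqrt\kappa}
  \qquad\text{and}\qquad
  \rho\equiv1+\tau\omega^2,
\]
where $\tau$ bounds the condition number of $e$ in those results that assume such a bound.

\subsection{Applications}\label{sec:applications}

One application is weighting $k$ data sources when training a regularized linear model:
\[
  \ell_\lambda(\theta)=\tfrac r2\norm{\theta}^2+\textstyle\sum_{j=1}^k\lambda_j\phi_j(\theta).
\]
Here $\phi_j$ is the squared loss or log loss on source $j$. If $\nabla\phi_j$ is $L_j$-Lipschitz, we may take $\kappa=1+\sum_jL_j/r$. The squared error on a validation set of full column rank has a finite condition number, while validation log loss and hinge loss are convex and Lipschitz. We treat both cases.

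A second application is data augmentation, where $\phi_j$ is the loss under the $j$th transformation and $\lambda$ is a probability vector. Eliminating one weight makes $\F$ a full-dimensional simplex, and we may take $\kappa=1+\max_jL_j/r$.

Finally, problem \eqref{eq:bilevel} is unchanged by an invertible linear change of model coordinates, so $\kappa$ can be small even for badly conditioned data. Suppose each example in a full-rank least-squares problem may receive any weight in $[\frac12,\frac32]$. In coordinates where the unweighted loss has identity Hessian, $\kappa=3$ and $\rho=1+\tau/3$. In this case $\tau$ measures only the mismatch between the training and validation second-moment matrices.

\subsection{Summary of Results}

We begin with lower bounds. Fix any rational $\kappa>1$ and $\tau\ge1$. Even for weighting data sources in ridge regression:
\begin{itemize}
\item It is NP-hard to approximate $\OPT$ within any constant factor below $\rho$, when $e$ is a quadratic with condition number at most $\tau$.
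\item When $e$ is convex and $G$-Lipschitz, and an optimal trained model lies within distance $R$ of a given point, it is NP-hard to achieve additive error $c\,GR$ for any constant $c<\omega$.
\end{itemize}
Under the Exponential Time Hypothesis (ETH), both tasks need nearly exponential time.

Can these bounds be reached? We show that they can:
\begin{itemize}
\item A cutting-plane algorithm attains the ratio $\rho$, or the additive error $\omega GR$, up to a term that shrinks by a constant factor every $k$ training runs. The losses need not be quadratic.
\item The algorithm has a polynomial-time implementation on a class that includes the hard instances. Hence neither lower bound can be raised unless $\mathrm P=\mathrm{NP}$.
\end{itemize}
We also show that unconstrained training is essential. If $\Theta$ is a cube, no constant ratio is achievable unless $\mathrm P=\mathrm{NP}$, even when both condition numbers equal $1$.

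\section{What Can One Training Run Rule Out?}\label{sec:intuition}

Suppose we have trained with weights $\lambda_0$ and obtained a model $y$. We would like to discard a constant fraction of $\F$ without training again.

A first idea is to differentiate $e(\hw(\lambda))$ at $\lambda_0$ and discard the half-space on the uphill side. But $e(\hw(\lambda))$ need not be convex in $\lambda$, so that half-space may contain the optimum.

A second idea is to compare gradients with respect to the model. The quantity $\nabla\ell_\lambda(y)\cdot\nabla e(y)$ is affine in $\lambda$ and vanishes at $\lambda_0$. When it is negative, a small gradient step on $\ell_\lambda$ increases the validation error, and we might discard $\lambda$ for that reason. This rule is also unsafe. Consider
\[
  \ell_\lambda(\theta)=\tfrac12\theta^T\begin{pmatrix}1&2\\2&5\end{pmatrix}\theta,
  \qquad
  e(\theta)=\tfrac12\theta^T\begin{pmatrix}1&-2\\-2&5\end{pmatrix}\theta,
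  \qquad y=(1,0).
\]
The two gradients at $y$ have inner product $-3$, and yet minimizing $\ell_\lambda$ gives zero validation error.

The second idea can be repaired by smoothing $e$. Suppose $e$ is $\sigma$-strongly convex, and define its Moreau envelope \cite{moreau}
\begin{equation}\label{eq:moreau}
  M(y)\equiv\min_{z}\Big\{e(z)+\frac{\norm{y-z}^2}{2\eta}\Big\},
  \qquad\text{where }\eta\equiv\frac{\omega^2}{\sigma}.
\end{equation}
We use the following standard facts. The minimizing $z$ is unique. The vector $(y-z)/\eta$ equals $\nabla M(y)$ and is a subgradient of $e$ at $z$. The map $\nabla M$ is $(1/\eta)$-Lipschitz.

We will prove that, with this particular $\eta$, every loss with $\nabla\ell_\lambda(y)\cdot\nabla M(y)\le0$ yields validation error at least $M(y)$. Discarding all such losses therefore costs at most the difference between $e(y)$ and $M(y)$. In the worst case, this is exactly the cost that NP-hardness forces on every efficient algorithm.

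\section{Approximating the Best Linear Loss Function}

We first state the lower bound. Call an instance of \eqref{eq:bilevel} a \emph{ridge instance} if $\F=[0,1]^k$, $\phi_0(\theta)=\norm{\theta}^2$, and
\[
  \phi_j(\theta)=\sum_{i=1}^nw_{ij}(\theta_i-c_{ij})^2,
  \qquad\text{where } w_{ij}\ge0 \text{ and } \sum_{j=1}^kw_{ij}\le\kappa-1\ \ \forall i .
\]
Each feature is a weighted squared loss on a dataset whose inputs are coordinate vectors. The Hessian of each $\ell_\lambda$ is diagonal with entries in $[2,2\kappa]$, and training amounts to computing $n$ weighted averages.

\begin{theorem}\label{thm:hard}
Fix rationals $\kappa>1$, $\tau\ge1$ and $\delta\in(0,1)$. Both of the following are NP-hard for ridge instances, even if all input numbers are ratios of polynomially bounded integers.
\begin{enumerate}
\item[(a)] Given $Y>0$ and a quadratic $e$ with minimum value $0$ and condition number at most $\tau$, distinguish $\OPT\le Y$ from $\OPT\ge(1-\delta)\rho Y$.
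\item[(b)] Let $e$ be the distance to a given affine subspace, so that $e$ is convex and $1$-Lipschitz. Given $\theta_0$ and $R^2>0$, distinguish the case that some $\lambda\in\F$ has $e(\hw(\lambda))=0$ and $\norm{\hw(\lambda)-\theta_0}\le R$ from the case $\OPT\ge(1-\delta)\omega R$.
\end{enumerate}
Under ETH, neither problem can be solved in time $2^{O((k+n)^{1-c})}$ for any constant $c>0$.
\end{theorem}
\begin{proof}[Proof (Sketch)]
Let $p=1/(\kappa+1)$. From an instance of \textsc{Label Cover} we build linear equations in $\lambda$ and a set $I$ of designated weights. In the satisfiable case there is a $0/1$ solution in which a fraction $p$ of the designated weights equal $1$. In the other case, every approximate solution has most designated weights close to $p$. One group of model coordinates reports the residuals of the equations to $e$, which penalizes them. Each designated weight $t$ also controls a coordinate whose trained value is $\kappa t/(1+(\kappa-1)t)$. This function fixes $0$ and $1$ but sends $p$ to $\frac12$. The mean of these coordinates is thus $p$ in the first case and about $\frac12$ in the second. In the first case their standard deviation is $\sqrt{p(1-p)}$, and the difference $\frac12-p$ is exactly $\omega$ standard deviations. Suitable choices of $e$ turn this into the two gaps.
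\end{proof}

Appendix~\ref{app:proofs} contains the complete argument. Theorem~\ref{thm:hard} involves no tie-breaking, since every $\ell_\lambda$ has a unique minimizer. The reduction in \cite[Theorem~1]{streeter} does need a tie-breaking rule, because there the choice $\lambda=0$ makes every model a minimizer.

The matching upper bounds rest on the following inequality, which makes the claim of \S\ref{sec:intuition} precise. It takes the place of the subgradient inequality, which the non-convex function $e(\hw(\lambda))$ lacks.

\begin{theorem}\label{thm:cut}
Let $e$ be $\sigma$-strongly convex, and let $M$ be given by \eqref{eq:moreau}. For every $\lambda\in\F$ and $y\in\R^n$,
\[
  e(\hw(\lambda))\ \ge\ M(y)-\gamma_\lambda\,\nabla\ell_\lambda(y)\cdot\nabla M(y),
  \qquad\text{where }
  \gamma_\lambda\equiv\frac{\kappa+1}{2\kappa\mu_\lambda}\le\frac1\mu .
\]
\end{theorem}
\begin{proof}
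Write $x=\hw(\lambda)$, $v=y-x$, $g=\nabla\ell_\lambda(y)$ and $d=\nabla M(y)$. Put
\[
  s=\frac{\kappa-1}{\kappa+1},\qquad
  K=1+\omega^2=\frac{(\kappa+1)^2}{4\kappa},\qquad
  \beta=\frac{2}{(\kappa+1)\mu_\lambda},
\]
so that $\omega^2=s^2K$ and $\gamma_\lambda=K\beta$.

We first use the conditioning of $\ell_\lambda$. Since $\nabla\ell_\lambda(x)=0$, the co-coercivity inequality for smooth strongly convex functions \cite[Theorem~2.1.12]{nesterov} reads
$g\cdot v\ge\frac\beta2(\kappa\mu_\lambda^2\norm v^2+\norm g^2)$.
Hence $\norm{v-\beta g}^2\le(1-\beta^2\kappa\mu_\lambda^2)\norm v^2=s^2\norm v^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:angle}
  d\cdot v\le\beta\,d\cdot g+s\norm d\norm v .
\end{equation}

We next use the strong convexity of $e$. The minimizer in \eqref{eq:moreau} is $z=y-\eta d$. Thus $M(y)=e(z)+\frac\eta2\norm d^2$ and $x-z=\eta d-v$. Because $d$ is a subgradient of $e$ at $z$, and $1+\sigma\eta=K$,
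\begin{align*}
  e(x)&\ge e(z)+d\cdot(\eta d-v)+\tfrac\sigma2\norm{\eta d-v}^2\\
      &=M(y)+\tfrac{\eta K}{2}\norm d^2+\tfrac\sigma2\norm v^2-K\,d\cdot v\\
      &\ge M(y)+K\big(s\norm d\norm v-d\cdot v\big).
\end{align*}
The last step is the AM--GM inequality, with $\sqrt{\sigma\eta K}=\sqrt{\omega^2K}=sK$. By \eqref{eq:angle}, the final expression is at least $M(y)-K\beta\,d\cdot g$.
\end{proof}

For $\lambda_0\in\F$ with trained model $y=\hw(\lambda_0)$, define $a(\lambda_0)\equiv J(y)^T\nabla M(y)$. Since $\nabla\ell_{\lambda_0}(y)=0$, we have $\nabla\ell_\lambda(y)=J(y)(\lambda-\lambda_0)$. Theorem~\ref{thm:cut} then becomes
\begin{equation}\label{eq:cut}
  M(\hw(\lambda_0))\le e(\hw(\lambda))+\gamma_\lambda\,a(\lambda_0)\cdot(\lambda-\lambda_0)
  \qquad\forall\lambda\in\F .
\end{equation}
The CutLoss algorithm feeds the vectors $a(\lambda_0)$ to the center-of-gravity method \cite{levin,newman}. Each round performs one training run and one strongly convex minimization involving the validation error.

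\begin{algorithm}[h]
\caption{}
\begin{algorithmic}
\STATE \textbf{Input:} base loss $\phi_0$, features $\phi$, feasible set $\F$, condition number bound $\kappa$, $\sigma$-strongly convex validation error $e$, number of rounds $T$.
\STATE Set $\eta\leftarrow\omega^2/\sigma$ and $P_1\leftarrow\F$.
\FOR{$t=1,\ldots,T$}
  \STATE Let $\lambda_t$ be the centroid of $P_t$, and train to obtain $y_t\leftarrow\hw(\lambda_t)$.
  \STATE Minimize $e(z)+\norm{y_t-z}^2/(2\eta)$. Let $z_t$ be the minimizer and $m_t$ the minimum value.
  \STATE Set $a_t\leftarrow J(y_t)^T(y_t-z_t)/\eta$. If $a_t=0$, leave the loop.
  \STATE Set $P_{t+1}\leftarrow\{\lambda\in P_t\mid a_t\cdot(\lambda-\lambda_t)\ge0\}$.
\ENDFOR
\STATE Return the $\lambda_t$ with the smallest $m_t$.
\end{algorithmic}
\end{algorithm}

With exact computation, $m_t=M(\hw(\lambda_t))$ and $a_t=a(\lambda_t)$. To allow for inexact minimization, call a run \emph{$\zeta$-accurate} if $|m_t-M(\hw(\lambda_t))|\le\zeta$ and $\norm{a_t-a(\lambda_t)}_1\le\mu\zeta$ in every round. Let $B\equiv\max_{\lambda\in\F}\norm{a(\lambda)}_1$, which is finite by continuity.

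\begin{theorem}\label{thm:converge}
If $e$ is $\sigma$-strongly convex, a $\zeta$-accurate run of CutLoss returns a vector $\hat\lambda$ with
\[
  M(\hw(\hat\lambda))\le\OPT+\epsilon,
  \qquad\text{where }\epsilon=\frac B\mu\Big(\frac23\Big)^{T/k}+3\zeta .
\]
\end{theorem}
\begin{proof}
Let $\lambda^*$ be optimal, let $\alpha=(2/3)^{T/k}$, and let $S=(1-\alpha)\lambda^*+\alpha\F\subseteq\F$. We claim that
\begin{equation}\label{eq:hit}
  a_t\cdot(\lambda'-\lambda_t)\le0\quad\text{for some round $t$ and some $\lambda'\in S$.}
\end{equation}
This is clear if some $a_t$ is zero. Otherwise we apply Gr\"unbaum's theorem \cite{grunbaum}: each side of a hyperplane through the centroid of a convex body contains at most a fraction $1-\exp(-1)<\frac23$ of its volume. So $\mathrm{vol}(P_{T+1})<(2/3)^T\mathrm{vol}(\F)=\mathrm{vol}(S)$, and some point of $S$ was removed in some round. This proves \eqref{eq:hit}.

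Because $\F\subseteq[0,1]^k$, we have $\norm{\lambda^*-\lambda'}_\infty\le\alpha$ and $\norm{\lambda'-\lambda_t}_\infty\le1$. Therefore
\[
  a(\lambda_t)\cdot(\lambda^*-\lambda_t)
  \le a(\lambda_t)\cdot(\lambda^*-\lambda')+(a(\lambda_t)-a_t)\cdot(\lambda'-\lambda_t)
  \le\alpha B+\mu\zeta .
\]
Now \eqref{eq:cut} gives $M(\hw(\lambda_t))\le\OPT+\alpha B/\mu+\zeta$. Selecting the round with the smallest $m_t$ loses at most a further $2\zeta$.
\end{proof}

Converting this bound on $M$ into a bound on $e$ gives exactly the constants of Theorem~\ref{thm:hard}.

\begin{theorem}\label{thm:ratio}
Let $\hat\lambda$ and $\epsilon$ be as in Theorem~\ref{thm:converge}, for the function on which CutLoss is run.
\begin{enumerate}
\item[(a)] Suppose $e$ is $\sigma$-strongly convex and $\nabla e$ is $\tau\sigma$-Lipschitz. Let $e^*=\min_\theta e(\theta)$. Running CutLoss on $e$ gives
\[
  e(\hw(\hat\lambda))-e^*\le\rho\,(\OPT-e^*+\epsilon).
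\]
In particular, $e(\hw(\hat\lambda))\le\rho\,(\OPT+\epsilon)$.
\item[(b)] Suppose $e$ is convex and $G$-Lipschitz, and let $\theta_0\in\R^n$ and $R>0$. Running CutLoss on $e(\theta)+\frac\sigma2\norm{\theta-\theta_0}^2$, with $\sigma=\omega G/R$, gives
\[
  e(\hw(\hat\lambda))\le e(\hw(\lambda))+\omega GR+\epsilon
\]
for every $\lambda\in\F$ with $\norm{\hw(\lambda)-\theta_0}\le R$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $y=\hw(\hat\lambda)$.

(a) Let $L=\tau\sigma$, let $z$ attain the minimum in \eqref{eq:moreau}, and let $r=\norm{y-z}$. Smoothness gives both $\norm{\nabla e(z)}^2\le2L(e(z)-e^*)$ and $e(y)\le e(z)+r\norm{\nabla e(z)}+Lr^2/2$. Combining these and applying Cauchy--Schwarz,
\[
  e(y)-e^*\le\Big(\sqrt{e(z)-e^*}+r\sqrt{L/2}\Big)^2
  \le(1+\eta L)\Big(e(z)-e^*+\frac{r^2}{2\eta}\Big)
  =\rho\,(M(y)-e^*).
\]
Theorem~\ref{thm:converge} now gives the first bound. The second follows because $e^*\ge0$ and $\rho\ge1$.

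(b) Here $M$ is the envelope of the regularized error, which is at least $e$ everywhere. Hence
$M(y)\ge\min_{r\ge0}\{e(y)-Gr+r^2/(2\eta)\}=e(y)-\eta G^2/2$.
Theorem~\ref{thm:converge} gives $M(y)\le e(\hw(\lambda))+\sigma R^2/2+\epsilon$. So, for any $\sigma>0$,
\begin{equation}\label{eq:additive}
  e(y)\le e(\hw(\lambda))+\frac{\sigma R^2}{2}+\frac{\omega^2G^2}{2\sigma}+\epsilon .
\end{equation}
The stated $\sigma$ makes each of the two middle terms equal to $\omega GR/2$.
\end{proof}

Part (a) also applies near the easy case of \cite[Theorem~4]{streeter}. Suppose a positive multiple of some $\ell_\lambda$ differs from $e$ by at most $\Delta$ at every model. Then $\OPT\le e^*+2\Delta$, so CutLoss reaches error $e^*+\rho(2\Delta+\epsilon)$. This needs neither $\Delta=0$ nor a linear independence condition, although it uses more than one trained model.

Centroids are hard to compute exactly. Substituting the ellipsoid method gives an algorithm that can be compared directly with Theorem~\ref{thm:hard}. The details are in Appendix~\ref{app:proofs}.

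\begin{theorem}\label{thm:poly}
Let $\F=[0,1]^k$, let $\phi_0,\ldots,\phi_k$ be quadratics with rational coefficients, and let rationals $\kappa$, $\mu$ and $\delta\in(0,1)$ be given. Each of the following can be found deterministically, in time polynomial in the length of the input.
\begin{enumerate}
\item[(a)] For a rational quadratic $e$ and a rational $\sigma$ as in Theorem~\ref{thm:ratio}(a), a vector $\hat\lambda\in\F$ with $e(\hw(\hat\lambda))-e^*\le(1+\delta)\rho\,(\OPT-e^*)$.
\item[(b)] For $e$ the distance to a rational affine subspace, and rational $\theta_0$ and $R^2>0$, a vector $\hat\lambda\in\F$ with $e(\hw(\hat\lambda))\le e(\hw(\lambda))+(1+\delta)\omega R$ for all $\lambda\in\F$ with $\norm{\hw(\lambda)-\theta_0}\le R$.
\end{enumerate}
\end{theorem}

\subsection{Tuning Many Hyperparameters}

When $k$ is large, even $k$ training runs may be too many. Inequality \eqref{eq:cut} also supports online gradient steps \cite{zinkevich}, whose guarantee has no explicit dependence on $k$.

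\begin{theorem}\label{thm:gradient}
Let $e$ be $\sigma$-strongly convex, let $\F$ have diameter $\Delta$, and let $A>0$ bound $\norm{a(\lambda)}$ on $\F$. Modify CutLoss to start at any $\lambda_1\in\F$, and to let $\lambda_{t+1}$ be the projection of $\lambda_t+h\,a(\lambda_t)$ onto $\F$, where $h=\Delta/(A\sqrt T)$. After $T$ exact rounds, the conclusions of Theorems~\ref{thm:converge} and~\ref{thm:ratio} hold with $\epsilon=A\Delta/(\mu\sqrt T)$.
\end{theorem}
\begin{proof}
Let $\lambda^*$ be optimal. Projection does not increase distances, so
\[
  \norm{\lambda_{t+1}-\lambda^*}^2\le\norm{\lambda_t-\lambda^*}^2-2h\,a(\lambda_t)\cdot(\lambda^*-\lambda_t)+h^2A^2 .
\]
Summing over $t$ gives $\sum_ta(\lambda_t)\cdot(\lambda^*-\lambda_t)\le A\Delta\sqrt T$. Some term of this sum is at most $A\Delta/\sqrt T$, and \eqref{eq:cut} gives $M(\hw(\lambda_t))\le\OPT+\epsilon$ in that round. The proof of Theorem~\ref{thm:ratio} uses nothing else about the algorithm.
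\end{proof}

\subsection{Constraining the Model}

The hardness theorem of \cite{streeter} takes $\Theta$ to be a cube. Theorem~\ref{thm:hard} remains true for a cube, since one of polynomial size contains all the trained models of the reduction. Our upper bounds, however, use the fact that $\nabla\ell_\lambda$ vanishes at $\hw(\lambda)$. When the constraints can be active, no guarantee in terms of $\kappa$ and $\tau$ is possible unless $\mathrm P=\mathrm{NP}$. We prove this in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:box}
Let $\Theta=[-1,1]^n$ and $\F=[0,1]^k$. It is NP-hard to approximate $\OPT$ within any constant factor, even if $\phi_0$ is the squared distance to a point, $\phi$ is linear, and $e(\theta)=\norm\theta^2$.
\end{theorem}

\section{Related Work}

The problem we study is due to Streeter~\cite{streeter}, who also proposed learning a loss by comparing its gradient with that of the validation error at trained models. Theorem~\ref{thm:hard} sharpens his hardness theorem, and Theorem~\ref{thm:ratio} gives a global guarantee outside his easy case.

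Several other hardness results are known for related bilevel problems. Aswani, Shen and Siddiq~\cite{aswani} prove NP-hardness of inverse optimization with noisy data. Bolte et al.~\cite{bolte} prove $\Sigma_2^p$-hardness of polynomial bilevel programming. Sugishita and Carvalho~\cite{sugishita} prove NP-completeness of bilevel linear programming with one upper-level variable. The closest result is that of Sharma~\cite{sharma}, who shows that tuning one Lasso penalty admits no finite approximation factor unless $\mathrm P=\mathrm{NP}$. That reduction uses exponentially separated coefficients, and gives weak NP-hardness with no fixed additive gap. Ours gives strong NP-hardness for smooth losses with any fixed condition number above $1$, and its gaps are optimal. In exchange it uses many hyperparameters. This is unavoidable, because grid search solves the problems of Theorem~\ref{thm:hard} in polynomial time when $k$ is fixed and the numbers are polynomially bounded.

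Gradient methods for hyperparameters \cite{pedregosa,ghadimi} and for optimization over Pareto sets \cite{roy} guarantee stationarity, unless one assumes more about the map $\lambda\mapsto e(\hw(\lambda))$, such as convexity. The best earlier global guarantee we know of follows from work on inverse optimization. Let $\theta^*$ minimize $e$. The suboptimality loss $\ell_\lambda(\theta^*)-\min_\theta\ell_\lambda(\theta)$ of Mohajerin Esfahani et al.~\cite{esfahani} is convex in $\lambda$, and by their Proposition~2.5 it is at least $\frac{\mu_\lambda}2\norm{\hw(\lambda)-\theta^*}^2$. By smoothness it is at most $\kappa$ times that. Minimizing it therefore gives ratio $\kappa\tau$, provided all $\mu_\lambda$ are equal. Our ratio is smaller by a factor approaching $4$ for large $\kappa$, and it tends to $1$ as $\kappa\to1$ for every $\tau$.

Inner products between training and validation gradients are widely used to adjust regularizers, example weights and data mixtures \cite{luketina,ren,fan}. CutLoss uses the gradient of the Moreau envelope in place of the validation gradient. The convergence arguments in Theorems~\ref{thm:converge} and~\ref{thm:gradient} are the standard ones \cite{bubeck,zinkevich}, and the new ingredient is Theorem~\ref{thm:cut}. For $\tau=1$, the ratio $\rho=(\kappa+1)^2/(4\kappa)$ is the constant in Kantorovich's inequality, which also bounds the inefficiency of least squares with incorrect weights \cite{bloomfield}. Our choice $p=1/(\kappa+1)$ is modeled on the two-point extremal case of that inequality.

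Finally, our reduction uses established tools. Encoding two-prover games by linear constraints goes back at least to Bellare and Rogaway~\cite{bellare} and Arora et al.~\cite{abss}, and the label counting in Theorem~\ref{thm:box} follows the latter. Composing \textsc{Label Cover} with a linear map that distinguishes coordinate vectors from spread-out vectors is a known route to tight hardness; see Bri\"et, Regev and Saket~\cite{briet}. The map we use is a biased long code.

\section{Conclusions}

For smooth, strongly convex training losses, the approximability of learning a linear loss function is governed by the number $\omega=(\kappa-1)/(2\sqrt\kappa)$. Unless $\mathrm P=\mathrm{NP}$, (\emph{i}) the threshold for the approximation ratio is $1+\tau\omega^2$, and (\emph{ii}) the threshold for the additive error is $\omega GR$. CutLoss approaches both at a geometric rate. These guarantees concern validation error. They do not extend to non-smooth features such as the L1 norm, or to non-convex metrics such as top-1 error, and we have not evaluated the algorithm experimentally.

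\appendix
\section{Proofs}\label{app:proofs}

This appendix proves Theorems~\ref{thm:hard}, \ref{thm:poly} and~\ref{thm:box}.

\subsection{From Label Cover to Linear Equations}

An instance of \textsc{Label Cover} consists of a bipartite multigraph $(\mathcal U,\mathcal V,\E)$, an alphabet $\Sigma$, and a partial map $\pi_f:\Sigma\to\Sigma$ for each edge $f$. An assignment of labels to vertices satisfies $f=(u,v)$ if $\pi_f$ sends the label of $u$ to the label of $v$. Fix a rational $\xi\in(0,\frac12]$. In a \emph{yes-instance}, some assignment satisfies every edge. In a \emph{no-instance}, no assignment satisfies more than a fraction $\xi$ of the edges.

We use two known results. For every fixed $\xi$, there is a fixed alphabet for which distinguishing yes-instances from no-instances is NP-hard \cite{almss,raz}. Moreover, there is such a reduction from \textsc{3Sat} that maps formulas of size $s$ to graphs of size $s^{1+o(1)}$ \cite{mr}.

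Introduce a variable $x_{u,a}\in[0,1]$ for each vertex $u\in\mathcal U\cup\mathcal V$ and each label $a$, and consider the equations
\begin{equation}\label{eq:lc}
\begin{aligned}
  \textstyle\sum_{a}x_{u,a}&=1 &&\text{for each } u\in\mathcal U\cup\mathcal V,\\
  \textstyle\sum_{a:\,\pi_f(a)=a'}x_{u,a}-x_{v,a'}&=0 &&\text{for each } f=(u,v)\in\E \text{ and } a'\in\Sigma,\\
  x_{u,a}&=0 &&\text{for each } f=(u,v)\in\E \text{ and } a \text{ with } \pi_f(a) \text{ undefined.}
\end{aligned}
\end{equation}
In a yes-instance, the indicator vector of a satisfying assignment solves \eqref{eq:lc}. In a no-instance, approximate solutions must be spread over many labels. Write $x_u^{\max}=\max_ax_{u,a}$.

\begin{lemma}\label{lem:spread}
In a no-instance, if $x$ satisfies each equation of \eqref{eq:lc} up to an error of at most $\xi$, then the average of $x_u^{\max}$ over the edges $(u,v)\in\E$ is at most $3\xi$.
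\end{lemma}
\begin{proof}
Give each $u\in\mathcal U$ a label $a_u$ that maximizes $x_{u,a}$. Give each $v\in\mathcal V$ a random label, choosing $a'$ with probability proportional to $x_{v,a'}$. Since $\sum_{a'}x_{v,a'}\in[\frac12,\frac32]$, this probability is at least $x_{v,a'}/2$.

Consider an edge $f=(u,v)$. If $\pi_f(a_u)$ is defined, the second equation gives $x_{v,\pi_f(a_u)}\ge x_u^{\max}-\xi$. So $f$ is satisfied with probability at least $(x_u^{\max}-\xi)/2$. If $\pi_f(a_u)$ is undefined, the third equation gives $x_u^{\max}\le\xi$, and the same bound holds trivially. The expected fraction of satisfied edges is at most $\xi$, so the average of $(x_u^{\max}-\xi)/2$ is at most $\xi$.
\end{proof}

\begin{lemma}\label{lem:system}
Fix a rational $p\in(0,1)$. From a \textsc{Label Cover} instance over a fixed alphabet we can construct, in polynomial time, a matrix $C\in\{-1,0,1\}^{m\times k}$, a vector $b\in\{0,1\}^m$, and a set $I\subseteq\{1,\ldots,k\}$ of size $N\ge1$. The sum $m+k$ is linear in the size of the graph, and:
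\begin{enumerate}
\item In a yes-instance, some $\lambda\in\{0,1\}^k$ has $C\lambda=b$ and $\sum_{i\in I}\lambda_i=pN$.
\item In a no-instance, every $\lambda\in[0,1]^k$ with $\norm{C\lambda-b}_\infty\le\xi$ has $\frac1N\sum_{i\in I}|\lambda_i-p|\le4\sqrt\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $p=P/Q$ with positive integers $P$ and $Q$. For each map $h:\Sigma\to\{1,\ldots,Q\}$, let $\chi_h(a)$ be $1$ if $h(a)\le P$ and $0$ otherwise. The number of such maps is constant. For a uniformly random $h$, the bits $\chi_h(a)$ are independent with mean $p$.

For each edge $f=(u,v)$ and each $h$, add to \eqref{eq:lc} a variable $t_{f,h}\in[0,1]$ and the equation
\[
  t_{f,h}-\textstyle\sum_a\chi_h(a)\,x_{u,a}=0 .
\]
Let $\lambda=(x,t)$, let $C\lambda=b$ be the whole system, and let $I$ index the variables $t_{f,h}$.

In a yes-instance, let $x$ be the indicator vector of a satisfying assignment $(a_u)$, and let $t_{f,h}=\chi_h(a_u)$. For each $f$, exactly a fraction $p$ of the values $t_{f,h}$ equal $1$. This proves the first claim.

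In a no-instance, suppose $\norm{C\lambda-b}_\infty\le\xi$. For $f=(u,v)$, put $Z_{f,h}=\sum_a(\chi_h(a)-p)\,x_{u,a}$. The new equation and the first equation of \eqref{eq:lc} give $|t_{f,h}-p|\le|Z_{f,h}|+2\xi$. By independence,
\[
  \mathbb E_h\,Z_{f,h}^2=p(1-p)\sum_ax_{u,a}^2\le\tfrac14(1+\xi)\,x_u^{\max}\le\tfrac12x_u^{\max}.
\]
Lemma~\ref{lem:spread} gives $\mathbb E_{f,h}Z_{f,h}^2\le3\xi/2$. Hence $\mathbb E_{f,h}|t_{f,h}-p|\le\sqrt{3\xi/2}+2\xi\le4\sqrt\xi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\paragraph{Constants.}
Define the positive rationals
\[
  p=\frac1{\kappa+1},\qquad
  V=p(1-p)=\frac{\kappa}{(\kappa+1)^2},\qquad
  D=\frac12-p=\frac{\kappa-1}{2(\kappa+1)},\qquad
  q=\frac{V}{\tau D}.
\]
Then $D^2=\omega^2V$. We also have $V+\tau q^2=\tau q(D+q)$ and $(D+q)/q=1+\tau D^2/V=\rho$. Therefore
\begin{equation}\label{eq:identity}
  \tau(D+q)^2=\rho\,(V+\tau q^2).
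\end{equation}
Fix a rational $\xi\in(0,\frac12]$ with $4\kappa\sqrt\xi\le\delta D/2$. Given a \textsc{Label Cover} instance with this $\xi$, let $C$, $b$, $I$ and $N$ come from Lemma~\ref{lem:system}. Let $Y=N(V+\tau q^2)$, and let $W$ be the least positive integer with $(W\xi/\kappa)^2\ge\rho Y$.

\paragraph{The training losses.}
A model is a pair $\theta=(\theta',\theta'')\in\R^I\times\R^m$, so $n=N+m$. Let $w=(\kappa-1)/k$, let $\phi_0(\theta)=\norm\theta^2$, and let
\[
  \phi_j(\theta)=(\kappa-1)\Big(\theta'_j-\frac{\kappa}{\kappa-1}\Big)^2
  +w\sum_{r=1}^m\Big(\theta''_r-Wb_r-\frac{WC_{rj}}{w}\Big)^2,
\]
where the first term is omitted if $j\notin I$. The weights on each coordinate sum to $\kappa-1$, so this is a ridge instance. Setting the gradient of $\ell_\lambda$ to zero gives
\begin{equation}\label{eq:trained}
  \hw'_j(\lambda)=\psi(\lambda_j),\quad\text{where }\psi(t)\equiv\frac{\kappa t}{1+(\kappa-1)t},
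  \qquad
  \hw''(\lambda)-Wb=\frac{W(C\lambda-b)}{1+w\sum_j\lambda_j}.
\end{equation}
The last denominator lies in $[1,\kappa]$. The function $\psi$ is $\kappa$-Lipschitz on $[0,1]$, and it satisfies $\psi(0)=0$, $\psi(p)=\frac12$ and $\psi(1)=1$.

Let $\bar\theta$ denote the mean of the $N$ coordinates of $\theta'$, and let $\mathbf 1\in\R^I$ be the all-ones vector. In a yes-instance, take the $\lambda$ supplied by Lemma~\ref{lem:system}. By \eqref{eq:trained}, $\theta=\hw(\lambda)$ has $\theta'\in\{0,1\}^I$ with $pN$ ones, and
\begin{equation}\label{eq:yes}
  \bar\theta=p,\qquad\norm{\theta'-p\mathbf1}^2=NV,\qquad\theta''=Wb .
\end{equation}
In a no-instance, take any $\lambda\in[0,1]^k$ and let $\theta=\hw(\lambda)$. If $\norm{C\lambda-b}_\infty>\xi$, then $\norm{\theta''-Wb}\ge W\xi/\kappa$. Otherwise Lemma~\ref{lem:system} and the Lipschitz bound on $\psi$ give $|\bar\theta-\frac12|\le4\kappa\sqrt\xi\le\delta D/2$. So every trained model satisfies
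\begin{equation}\label{eq:no}
  \norm{\theta''-Wb}^2\ge\rho Y
  \qquad\text{or}\qquad
  \bar\theta-p\ge(1-\delta/2)D .
\end{equation}

\paragraph{Part (a).}
Let
\[
  e(\theta)=\norm{\theta'-\bar\theta\mathbf1}^2+\tau N(\bar\theta-p+q)^2+\norm{\theta''-Wb}^2 .
\]
This quadratic is non-negative and vanishes at $((p-q)\mathbf1,Wb)$. Its Hessian has eigenvalue $2\tau$ in the direction $(\mathbf1,0)$ and eigenvalue $2$ on the orthogonal complement. Its condition number is therefore at most $\tau$.

In a yes-instance, \eqref{eq:yes} gives $\OPT\le NV+\tau Nq^2=Y$. In a no-instance, the first alternative of \eqref{eq:no} gives $e(\theta)\ge\rho Y$. The second, together with \eqref{eq:identity}, gives
\[
  e(\theta)\ge\tau N\big((1-\delta/2)D+q\big)^2\ge(1-\delta)\,\tau N(D+q)^2=(1-\delta)\rho Y .
\]
Hence $\OPT\ge(1-\delta)\rho Y$.

\paragraph{Part (b).}
Let $e$ be the distance to the affine subspace $\{\theta\mid\bar\theta=p,\ \theta''=Wb\}$, that is,
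\[
  e(\theta)=\big(N(\bar\theta-p)^2+\norm{\theta''-Wb}^2\big)^{1/2}.
\]
Let $\theta_0=(p\mathbf1,Wb)$ and $R^2=NV$, so that $\omega R=D\sqrt N$. In a yes-instance, the model in \eqref{eq:yes} has $e(\theta)=0$ and $\norm{\theta-\theta_0}=R$. In a no-instance, note that $\rho Y\ge ND^2$ by \eqref{eq:identity}. Either alternative of \eqref{eq:no} therefore gives $e(\theta)\ge(1-\delta)D\sqrt N=(1-\delta)\omega R$.

\paragraph{Size.}
We have $W=O(\sqrt N)$, so all numbers above are ratios of polynomially bounded integers. The construction takes polynomial time, which proves NP-hardness. Also, $k+n$ is linear in the size of the graph. Starting from \cite{mr}, a formula of size $s$ gives $k+n\le s^{1+o(1)}$. An algorithm with running time $2^{O((k+n)^{1-c})}$ would then decide \textsc{3Sat} in time $2^{o(s)}$. By the sparsification lemma \cite{ipz}, this contradicts ETH. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}

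We use the central-cut ellipsoid method \cite[Theorem~3.2.1]{gls} in the following form. Given a rational $\nu\in(0,1)$, the method queries a sequence of rational points $\lambda_t\in\R^k$, and receives a non-zero rational vector $a_t$ for each. It stops after time polynomial in $k$, the length of $\nu$, and the length of the answers, and its queries have length polynomial in $k$ and the length of $\nu$. At that point, the set of $\lambda\in[0,1]^k$ with $a_t\cdot(\lambda-\lambda_t)\ge0$ for all $t$ has volume at most $\nu$.

Let $\alpha\in(0,1)$ be rational, and take $\nu=\alpha^k/2$. If $\lambda_t\notin\F$, we answer with the inward normal of a violated facet, which removes no point of $\F$. If $\lambda_t\in\F$, we compute $\zeta$-accurate values $m_t$ and $a_t$ as in CutLoss. We stop if $a_t=0$, and otherwise answer with $a_t$. The set $S=(1-\alpha)\lambda^*+\alpha\F$ has volume greater than $\nu$, so \eqref{eq:hit} holds in some round with $\lambda_t\in\F$. The rest of the proof of Theorem~\ref{thm:converge} applies unchanged. Thus the feasible query with the smallest $m_t$ satisfies Theorem~\ref{thm:converge} with $\epsilon=\alpha B/\mu+3\zeta$.

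Each round takes polynomial time, for rational $\sigma$. The model $y_t$ solves a rational linear system, and $\eta=\omega^2/\sigma$ is rational. In case (a), $z_t$ also solves a rational linear system, so we may take $\zeta=0$. In case (b), completing the square shows that $z_t$ minimizes $e(z)+\norm{z-y'}^2/(2\eta')$ for rational $y'$ and $\eta'>0$. The minimizer is found by moving $y'$ a distance $\min\{\eta',e(y')\}$ toward its projection on the subspace. This involves one square root, so $\zeta$-accuracy costs time polynomial in the input length and $\log(1/\zeta)$.

Furthermore, $\norm{\hw(\lambda)}\le\norm{\nabla\ell_\lambda(0)}/\mu$, the map $J$ is affine, and $\norm{\nabla M(y)}\le\norm{\nabla M(0)}+\norm y/\eta$. From these facts we can compute an upper bound on $B$ with polynomially many bits. Any desired $\epsilon$ can therefore be reached in time polynomial in the input length and $\log(1/\epsilon)$. It remains to choose $\epsilon$.

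For (a), compute the minimizer $\theta^*$ of $e$, and solve the linear program $\Delta=\min_{\lambda\in\F}\norm{\nabla\ell_\lambda(\theta^*)}_\infty$. If $\Delta=0$, a minimizing $\lambda$ has $\hw(\lambda)=\theta^*$, and we return it. Otherwise $\Delta$ is a positive rational of polynomial length. Let $\bar L$ be the sum of the absolute values of all Hessian entries of $\phi_0,\ldots,\phi_k$. Every $\nabla\ell_\lambda$ is $\bar L$-Lipschitz, so $\norm{\hw(\lambda)-\theta^*}\ge\Delta/\bar L$ for all $\lambda\in\F$. Hence $\OPT-e^*\ge\sigma\Delta^2/(2\bar L^2)$. We take $\epsilon$ to be $\delta$ times this lower bound, and apply Theorem~\ref{thm:ratio}(a).

For (b), choose a rational $\sigma$ between $\omega/R$ and $(1+\delta)\omega/R$, and a rational $\epsilon$ between $\delta\omega R/4$ and $\delta\omega R/2$. With $G=1$, inequality \eqref{eq:additive} bounds the additive error by $(1+\delta)\omega R$. \qed

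\subsection{Proof of Theorem~\ref{thm:box}}

For any matrix $H$ and vector $g$, the loss $\ell_\lambda(\theta)=\norm{\theta+g}^2-2\theta\cdot H\lambda$ has the required form. Its minimizer over $[-1,1]^n$ is $\clip(H\lambda-g)$, where $\clip$ truncates each coordinate to $[-1,1]$. We may therefore prescribe each coordinate of $\hw(\lambda)$ to be any clipped affine function of $\lambda$.

Take a \textsc{Label Cover} instance in which $1/\xi\ge2$ is an integer, and let $\lambda=x$. For each edge $(u,v)$ and label $a$, create a coordinate with value $\clip(4|\Sigma|\,x_{u,a})$. For each equation of \eqref{eq:lc}, create $|\E|/\xi$ coordinates with value $\clip(r/\xi)$, where $r$ is the residual of that equation.

In a yes-instance, the indicator vector of a satisfying assignment gives $e(\hw(\lambda))=|\E|$.

In a no-instance, take any $\lambda\in\F$. If some residual exceeds $\xi$ in absolute value, then $e(\hw(\lambda))\ge|\E|/\xi$. Otherwise $\sum_ax_{u,a}\ge\frac12$ for every $u$. Labels with $x_{u,a}<1/(4|\Sigma|)$ contribute at most $\frac14$ to this sum. So at least $1/(4x_u^{\max})$ labels have $x_{u,a}\ge1/(4|\Sigma|)$, and their coordinates equal $1$. By Jensen's inequality and Lemma~\ref{lem:spread},
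\[
  e(\hw(\lambda))\ge\sum_{(u,v)\in\E}\frac1{4x_u^{\max}}\ge\frac{|\E|}{12\xi}.
\]
The two cases are separated by a factor of $1/(12\xi)$, and $\xi$ can be an arbitrarily small constant. \qed

\end{document}
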